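# The Price of Keeping Comments in Order When Hiding Batched Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A forum can conceal that one person made several comments at once by delaying comments at random. Goldberg, Fanti and Shah formalized this goal as $(\epsilon,g)$-one-sided differential privacy, where $g$ is a time scale, and achieved it with expected delay $O(g/\epsilon)$ for $\epsilon\le1$. Their mechanism scrambles discussions, and they asked whether order can be kept. We determine what order costs under their privacy definition, counting comments posted at the same instant as being in order.

No private mechanism that eventually posts every comment keeps order on all inputs. If each comment may be out of order with probability $\gamma$, then for any fixed $\epsilon>0$ and any fixed number $m\ge2$ of threads, the optimal worst-case expected delay is $(1+o(1))\lceil 1/(e^\epsilon-1)\rceil\, g/(2\gamma)$ as $\gamma\to0$.

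For a thread whose batched comments form a Poisson process with $\lambda\ge1$ arrivals per $g$ time units, independent of its other arrivals, we find the optimal delay up to absolute constants for all $\epsilon\le1$ and all $\gamma$. It has a threshold at $\lambda\approx\ln(1/\gamma)$. Below the threshold, the delay is exponential in $\lambda$. Above it, Poisson traffic is as costly as the worst case.

## 1 Introduction

A reviewer who comments on two papers in one sitting leaves two nearly identical timestamps, and these can link the reviewer's pseudonyms. Goldberg, Fanti and Shah [1] documented this risk in peer review and on Wikipedia. Their defense, the Zero-Inflated Uniform Mechanism, gives each comment an independent random delay.

Independent delays let later comments overtake earlier ones. A correction may then appear before the remark it corrects, or a revision before the one it builds on. In the Wikipedia experiments of [1], about a tenth of the revisions were reordered within their article. That paper leaves open whether the defense can be made to respect order.

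There is a real tension between the two goals. A batched comment must look as though it could have arrived later, while its place in the discussion says when it arrived. The natural compromise is a *digest*, which posts many comments at one instant. However, every boundary between digests still separates earlier comments from later ones. We show that a boundary must either be blurred, which causes disorder, or wait for a lull in batching, which causes delay.

The resulting cost is large. Take $\epsilon=0.5$ and $g=11$ minutes, two values used in [1]. With no ordering requirement, uniform delays post every comment within 50 minutes. Now require that, on every input, each comment be in order with probability 99%. Then every private mechanism has an input on which some comment waits more than 17 hours in expectation.

**Our contributions.**

- We show that exact order on all inputs is incompatible with privacy and eventual release (Proposition 5).
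- We find the worst-case trade-off between delay and disorder for every $\epsilon>0$. The leading constant is exact as $\gamma\to0$ with the number of papers fixed, and is within a factor of three for any number of papers (Theorem 2).
- We find the trade-off for Poisson batching up to absolute constants, simultaneously in $\lambda\ge1$, $\epsilon\le1$ and $\gamma\in[0,1]$ (Theorem 3). At $\gamma=0$ we relax eventual release, in view of Proposition 5.

Our lower bounds allow correlated noise and even knowledge of future arrivals. Our mechanisms run online.

## 2 Related Work

The closest work is [1], whose model we adopt. Its optimality result concerns independent noise with no ordering constraint. Its Appendix C gives an order-preserving queue under a different privacy notion, in which the labels of batched comments are drawn independently from the same distribution as all other labels. We know of no earlier bounds on the cost of order under one-sided privacy. That notion is due to Kotsogiannis et al. [2]. Case et al. [3] study non-negative noise under approximate differential privacy.

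Releasing messages in groups goes back to Chaum's mixes [4], and Díaz and Serjantov [5] decide membership in a group by coin flips. Kadloor et al. [6] show that first-come-first-served scheduling exposes a user's job pattern, and they defend against this by accumulating jobs. Our digests belong to this family. The new elements are the shape of the boundary, the rule for placing it, and the matching lower bounds. One weight in the placement rule is borrowed from the exponential mechanism [7].

Our lower bounds randomize many records and limit how well one output can locate them all. Steinke et al. [8] use this idea to audit privacy in a single run. The counting step in Lemma 11 is a packing argument in the style of Hardt and Talwar [9]. It was also suggested by volume arguments for rounding schemes [10].

## 3 Problem Formulation

We use the vocabulary of peer review, so a thread is a *paper*.

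**Comment Arrivals.** An input is a set of comments, with finitely many in each bounded time interval. A comment has a unique text, an arrival time $t\ge0$, a paper and a reviewer. No reviewer comments twice on one paper at one instant. A comment is *batched* if its reviewer makes another comment at the same instant.

**Comment Posting Mechanism.** A mechanism gives each comment $c$ a random posting time $R(c)$, no earlier than its arrival, and creates no comments. The output is the input with arrival times replaced by posting times. In particular, comments posted together carry no order. We write $\mu_A$ for the law of the output on input $A$. A mechanism is *valid* if, on every input, all posting times are almost surely finite.

**Privacy.** Suppose $A$ contains comments $c,c'$ by one reviewer on different papers, at times $t<t'\le t+g$. As in the privacy analysis of [1], $c'$ is unbatched in $A$. An input $A^B$ obtained by moving $c'$ to time $t$ is said to *neighbor* $A$. A mechanism is *$(\epsilon,g)$-one-sided differentially private* (OSDP) if
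$$\mu_{A^B}\le e^\epsilon\mu_A\qquad\text{whenever $A^B$ neighbors $A$.}$$
In [1] this is required for each finite time horizon, which is equivalent by the monotone class theorem.

**Order.** Two comments on the same paper are *inverted* if one arrives strictly earlier and is posted strictly later. A comment is *out of order* if it belongs to an inverted pair. Forbidding ties, or counting inversions across papers, makes the task harder, so our lower bounds cover those variants too.

**Utility.** A comment is *$(D,\gamma)$-served* if its expected delay is at most $D$ and it is out of order with probability at most $\gamma$. We consider two kinds of traffic.

- *Worst case.* Let $D_{\rm wc}$ be the infimum of those $D$ for which some valid OSDP mechanism $(D,\gamma)$-serves every comment of every input on $m\ge2$ papers.
- *Poisson batching.* A random input is a *$\lambda$-workload* for a paper if two conditions hold. The arrival times $X$ of that paper's batched comments form a Poisson process of rate $\lambda/g$ on $[0,\infty)$, and the arrival times $Y$ of its unbatched comments are independent of $X$. The rest of the input, which has at least one more paper, is arbitrary. Let $D_{\rm Poi}$ be the infimum of those $D$ for which some valid OSDP mechanism $(D,\gamma)$-serves that paper's comments on every $\lambda$-workload. Here we condition on $Y$, and a batched comment at time $t$ is evaluated under the Palm law, that is, with $X\cup\{t\}$ in place of $X$.

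Privacy is required on *all* inputs in both cases. In defining $D_{\rm Poi}$ at $\gamma=0$, and only there, we require validity just on finite inputs.

**Goal.** We seek $D_{\rm wc}$ and $D_{\rm Poi}$. Outside the statements of the main results, we choose units so that $g=1$.

## 4 Theoretical Results

Section 4.1 describes digests with blurred boundaries. Sections 4.2 and 4.3 treat the two kinds of traffic, and Section 4.4 treats exact order. Deferred proofs are in Appendix A.

### 4.1 Algorithmic Framework

A *ramp of width $w\ge0$* is a non-increasing function $\phi$ that equals $1$ on $(-\infty,0)$ and $0$ on $[w,\infty)$. Its *drop* is $\delta(s)=\phi(s)-\phi(s+1)$.

In a *digest at location $x$*, each comment on the paper independently decides whether to join. A comment arriving at time $t$ joins with probability
$$\phi(t-x)\quad\text{if it is unbatched},\qquad \frac{\phi(t-x+1)}{1-\delta(t-x)}\quad\text{if it is batched}.$$
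We only hold digests for which these denominators are positive. Each comment is posted with the first digest that it joins.

**Lemma 1 (Properties of digests).**

1. *Comments arriving before $x$ always join. Comments arriving at or after $x+w$ never join.*
2. *Let $t\le t'\le t+1$. Each decision is at most $1/(1-\delta(t-x))$ times as likely for a batched comment at $t$ as for an unbatched comment at $t'$.*
3. *If digests are posted in order of location, every out-of-order comment arrives in the interval $[x,x+w)$ of some digest.*

### 4.2 Optimal Delay in the Worst Case

Put $K_\epsilon=\lceil1/(e^\epsilon-1)\rceil$. Our first mechanism holds digests on a fixed schedule, staggered across papers.

> **Algorithm 1: Periodic Digests**
>
> **Input:** an integer $K\ge1$ and $\gamma\in(0,1/2)$.
>
> 1. Use the ramp of width $K$ with $\phi(s)=1-(\lfloor s\rfloor+1)/(K+1)$ on $[0,K)$.
> 2. Set $P=K/\gamma$ and draw $\xi$ uniformly from $[0,P)$.
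> 3. On paper $i$, hold a digest at each $x\in\xi+i(K+1)+P\mathbb Z$, and post it at time $x+K$.

**Theorem 2 (Worst-case price of order).** *Let $\epsilon>0$, $m\ge2$ and $0<\gamma<1/2$. Then*
$$D_{\rm wc}\ge(1-2\gamma)^2\,\frac{K_\epsilon\, g}{2\gamma}.$$
*If $\gamma\le1/(2m)$, Algorithm 1 gives*
$$D_{\rm wc}\le(1+2\gamma)\,\frac{K_\epsilon\, g}{2\gamma}.$$
*For arbitrary $m$, the upper bound holds with $K_{\epsilon/2}\le2K_\epsilon+1$ in place of $K_\epsilon$.*

*Proof sketch.* By inserting many randomly placed comments, we force any two in-order comments less than $K_\epsilon g$ apart to be posted together. Every change of posting time therefore costs a stretch of disorder of length $K_\epsilon g$. Such stretches may cover only a $\gamma$ fraction of time.

The lower bound does not vanish as $\epsilon$ grows, since $K_\epsilon=1$ for all $\epsilon\ge\ln2$.

### 4.3 Optimal Delay under Poisson Batching

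With random traffic, a mechanism can look for a quiet place to put a boundary. Our second mechanism lets batched comments veto nearby boundaries. A parameter $\theta$ interpolates between sharp boundaries with certain vetoes ($\theta=0$) and wide ramps with no vetoes ($\theta=1$).

> **Algorithm 2: Digests with Vetoes** (run independently on each paper)
>
> **Input:** $\epsilon\le1$, $\lambda\ge1$, $\theta\in[0,1]$, and a rate $0<\rho\le\sigma/(5Q)$, where
> $$\alpha=\frac\epsilon4,\quad\sigma=1-e^{-\alpha},\quad w=\frac\theta\sigma,\quad L=\frac2\sigma,\quad Q=\min\Big\{1,\,2w+\frac6{\alpha\lambda}\Big\}.$$
>
> 1. Use the ramp $\phi(s)=\Pr[wU>s]$, with $U$ uniform on $[0,1]$. Set $\psi(s)=\min\{1,e^\alpha(1-\delta(s))\}$.
> 2. With $X$ the multiset of batched arrival times, define
> $$\Delta(x)=\sup_{0\le u\le1}\Big\{\frac{\lambda u}2-\big|X\cap[x-1-u,\,x-1)\big|\Big\},\qquad f(x)=\rho\,e^{-\alpha\Delta(x)}\prod_{t\in X}\psi(t-x).$$
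> 3. At the end of each epoch $[2kL,2(k+1)L)$, $k\ge0$, post at most one digest. Its location has density $f$ on $C_k=[2kL+2,\,2kL+2+L]$. With the remaining probability, post nothing.

The product implements the vetoes. The factor $e^{-\alpha\Delta}$ concentrates boundaries near the start of a lull, so that short lulls are used more often.

Define
$$\Psi=\min_{0\le\theta\le1}\left\{1+\frac{e^{\lambda(1-\theta)}}{1+\epsilon\lambda}+\frac\theta\gamma\right\}.$$
When $\gamma=0$, we take $\theta=0$ and omit the last term.

**Theorem 3 (Price of order under Poisson batching).** *There are absolute constants $c,C>0$ such that, for all $0<\epsilon\le1$, $\lambda\ge1$ and $0\le\gamma\le1$,*
$$c\,\frac g\epsilon\,\Psi\ \le\ D_{\rm Poi}\ \le\ C\,\frac g\epsilon\,\Psi.$$

*Proof sketch.* In Algorithm 2, a boundary survives all vetoes with probability $e^{-\lambda(1-\theta)}$. For the lower bound, consider an output that separates the two ends of a window. Move the window's batched comments to unbatched positions in a way that deletes a stretch of length almost $g$. Privacy limits how much this can reduce the probability of the output, while the number of available configurations shrinks by a factor of about $e^\lambda$. Hence such outputs are rare.

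**Corollary 4 (Threshold).** *Let $0<\epsilon\le1$ and $\lambda\ge1$.*

1. *If $\gamma\le e^{-\lambda}/\lambda$, then $D_{\rm Poi}=\Theta\big(ge^\lambda/(\epsilon(1+\epsilon\lambda))\big)$.*
2. *If $0<\gamma\le1$ and $\lambda\ge(1+\eta)\ln(1/\gamma)$ for some $\eta>0$, then $D_{\rm Poi}=\Theta_\eta\big(g/(\epsilon\gamma)\big)$.*

In the first regime, tolerating disorder saves only a constant factor over exact order. In the second, a batch rate that is merely logarithmic in $1/\gamma$ already forces delay of the order given by Theorem 2.

### 4.4 Impossibility of Exact Order

**Proposition 5.** *For every finite $\epsilon$, no valid OSDP mechanism on two or more papers avoids inversions almost surely on every input.*

*Proof.* Let $c_j$ arrive on paper 1 at time $j/2$, for $j\ge0$. Give each $c_j$ its own reviewer, who batches it with one comment on paper 2. This input neighbors the one in which $c_j$ arrives at $j/2+1$, after $c_{j+1}$. On the latter input, the event $R(c_j)<R(c_{j+1})$ is an inversion and has probability zero. By privacy, it has probability zero on the original input too. Hence $R(c_0)\ge R(c_j)\ge j/2$ for all $j$, and $c_0$ is never posted. ∎

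## 5 Practical Considerations for Implementation

**Information needed.** Both mechanisms use only each comment's paper, its arrival time and whether it is batched. Algorithm 2 also takes $\lambda$ as a parameter. A wrong value affects delay and order, but not privacy. With $\theta=0$, it creates no inversions on any input.

**Displaying a digest.** A digest must not reveal the arrival order of its contents. A review platform can sort them by text, and a wiki can publish them as one merged revision.

## 6 Discussion

Under one-sided privacy, order costs far more than the delay needed to hide batching alone. Two questions remain open.

**Many papers.** When $m$ is much larger than $1/\gamma$, Algorithm 1 cannot stagger its boundaries and must split its privacy budget. We do not know the best leading constant in this regime. We have also not optimized the constants in Theorem 3.

**Less active reviewers.** Our hard inputs contain reviewers who comment on a second paper at intervals slightly shorter than $g$. The model of [1] permits this. A platform that limits each person's activity might achieve smaller delays.

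# Appendix

## A Proofs

Throughout, $g=1$. We use two standard identities for a Poisson process $X$ of rate $\lambda$ [11]. If $z\ge0$ is bounded and equals $1$ outside a bounded set, then
$$\mathbb E\prod_{t\in X}z(t)=\exp\Big(\lambda\int(z(t)-1)\,dt\Big).\tag{1}$$
For measurable $F\ge0$, the Mecke equation states that
$$\mathbb E\sum_{t\in X}F(t,X)=\lambda\int\mathbb E\,F(t,X\cup\{t\})\,dt.\tag{2}$$

An *elementary change at $t$* replaces an unbatched comment at some $t'\in[t,t+1]$ by the same comment, batched, at $t$. Passing from $A$ to a neighbor $A^B$ makes at most two elementary changes, one to $c'$ and possibly one to $c$. They are on different papers and have the same $t$.

### A.1 Proof of Lemma 1 (Properties of Digests)

Write $s=t-x$. A batched comment joins with probability $\phi(s+1)/(1-\delta(s))$ and declines with probability $(1-\phi(s))/(1-\delta(s))$. This gives part 1. Part 2 follows from $\phi(s+1)\le\phi(t'-x)\le\phi(s)$.

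For part 3, take an inverted pair, and let $x$ be the location of the digest that posts the later arrival. The earlier arrival did not join this digest. By part 1, both arrivals lie in $[x,x+w)$. ∎

### A.2 Proof of Theorem 2 (Upper Bound)

The ramp in Algorithm 1 has drop $1/(K+1)$ on $[-1,K)$ and drop zero elsewhere. Condition on $\xi$. By Lemma 1, an elementary change at $t$ multiplies the probability of a decision by at most $1+1/K$ if $t\in[x-1,x+K)$. It leaves the law of the decision unchanged otherwise.

If $\gamma\le1/(2m)$, then $m(K+1)\le P$. The intervals $[x-1,x+K)$ are then disjoint over all digests of all papers, so at most one decision is affected. With $K=K_\epsilon$ we have $1+1/K\le e^\epsilon$, which proves privacy.

For arbitrary $m$, the intervals are disjoint within each paper. At most two decisions are affected, so $K=K_{\epsilon/2}$ suffices. The bound $K_{\epsilon/2}\le2K_\epsilon+1$ follows from $K_\epsilon+1=\lceil1/(1-e^{-\epsilon})\rceil$ and $1-e^{-\epsilon}\le2(1-e^{-\epsilon/2})$.

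The first digest location after a comment's arrival is on average $P/2$ away, and the comment is posted at most $K$ after that location. Its expected delay is therefore at most $P/2+K=(1+2\gamma)K/(2\gamma)$. It arrives in some interval $[x,x+K)$ with probability $K/P=\gamma$. ∎

### A.3 Tools for the Lower Bounds

In our hard inputs, each comment on paper 1 has its own reviewer. That reviewer may also comment on paper 2, at times called the comment's *anchors*. The anchors form an arithmetic progression with step $h\in(1/2,1)$.

Let $b$ be an anchor. Since $1\notin h\mathbb Z$, neither $b+1$ nor $b+1-h$ is an anchor. With everything else fixed, it follows that
$$\text{placing the comment at $b$ neighbors placing it at $b+1$, and also at $b+1-h$.}\tag{3}$$

We use two facts about total variation distance between probability measures.

- If $\mu,\mu'\le e^\epsilon\nu$, then $\max(\mu,\mu')$ has mass at most $e^\epsilon$, so $d_{\rm TV}(\mu,\mu')\le e^\epsilon-1$.
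- If $\mu\le e^\epsilon\nu$ and $\mu\le e^\epsilon\nu'$, then $\min(\nu,\nu')$ has mass at least $e^{-\epsilon}$, so $d_{\rm TV}(\nu,\nu')\le1-e^{-\epsilon}$.

A *marker* is an unbatched comment on paper 1 at a fixed time. Let $M,M'$ be markers at times $a<a'$. They are *separated* if neither is out of order and $R(M)<R(M')$. Call a comment $c$ on paper 1 *early* if $R(c)\le R(M)$. This property depends only on the output. When the markers are separated,
$$\text{all comments arriving before $a$ are early, and none arriving after $a'$ is early.}\tag{4}$$

**Lemma 6.** *Let $\ell,q>0$. If $V\ge0$ and $\Pr[V<j\ell]\le jq$ for all integers $1\le j\le1/q$, then $\mathbb EV\ge\ell(1-q)/(2q)$.*

*Proof.* We have $\mathbb EV\ge\ell\sum_{j\ge1}(1-jq)_+$. The trapezoid rule overestimates the integral of a convex function, so $\frac12+\sum_{j\ge1}(1-jq)_+\ge\frac1{2q}$. ∎

### A.4 Proof of Theorem 2 (Lower Bound)

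Let $K=K_\epsilon$. Since $K<1+1/(e^\epsilon-1)$, we have $K(1-e^{-\epsilon})<1$.

**Lemma 7 (Nearby markers are not separated).** *Let two markers arrive at times $2\le a<a'<a+K$, and let $\eta>0$. There is a finite random set of additional comments such that every OSDP mechanism separates the markers with probability at most $\eta$, for every fixed choice of the rest of the input.*

*Proof.* Choose $h\in(1/2,1)$ and $u_0\in(a-1,a)$ with $u_0+Kh>a'$. Put $u_j=u_0+jh$ for $0\le j\le K$, and $b_j=u_j-1+h$ for $0\le j<K$. Add $N$ *probes* to paper 1, each with anchors $b_0,\dots,b_{K-1}$. Their arrival times $Z_i$ are independent and uniform on the $2K+1$ points $u_j,b_j$. By (3), placing a probe at $b_j$ neighbors placing it at $u_j$ or at $u_{j+1}$.

Let $E$ be the event that all probes at $u_0$ are early and no probe at $u_K$ is early. By (4), it suffices to bound $\pi=\Pr[E]$. Let $E_i$ be the same event with probe $i$ ignored.

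The events $E_i\setminus E$ are disjoint, so $\sum_i\Pr[E_i\setminus E]\le1$. Since the $Z_i$ are independent, Bessel's inequality gives $\sum_i\operatorname{Var}(\Pr[E\mid Z_i])\le1$. Hence there is an $i$ for which both summands are at most $2/N$. For this $i$ and every position $z$,
$$\Pr[E\mid Z_i=z]=\pi+o(1),\qquad\Pr[E_i\setminus E\mid Z_i=z]=o(1).$$
The errors tend to zero as $N\to\infty$, at a rate depending only on $K$.

Let $p_j=\Pr[E_i,\ i\text{ is early}\mid Z_i=u_j]$. Then $p_0\ge\pi-o(1)$ and $p_K=o(1)$. Now split $E_i$ according to whether probe $i$ is early. Once the other probes' positions are fixed, both parts are events about the output. Compare $b_j$ with $u_{j+1}$ on the part where $i$ is early, and with $u_j$ on the other part. This gives
$$\pi-o(1)\le\Pr[E_i\mid Z_i=b_j]\le e^\epsilon\big(p_{j+1}+\pi-p_j+o(1)\big).$$
Thus $p_j-p_{j+1}\le(1-e^{-\epsilon})\pi+o(1)$. Summing over $j$ yields $\pi\le K(1-e^{-\epsilon})\pi+o(1)$, so $\pi\to0$. ∎

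Suppose a mechanism $(D,\gamma)$-serves every comment of every input. Fix $n\ge2$, and place markers at the times $2+jK/n$ for $0\le j\le n/\gamma+n$. For each pair less than $K$ apart, add an independent set of probes from Lemma 7. Choose these so that, with probability at least $1-\eta$, none of these pairs is separated.

Let $F_j$ be the event that marker $j$ is in order and the next $n-1$ markers are all out of order. The runs of $n-1$ markers belonging to different occurring events $F_j$ are disjoint. Hence, for $k\le n/\gamma$,
$$(n-1)\sum_{j<k}\Pr[F_j]\le\gamma(k+n-1).$$

Suppose that marker $0$ is in order, no pair less than $K$ apart is separated, and no $F_j$ with $j<k$ occurs. Starting from marker $0$, we can repeatedly step to an in-order marker at most $n-1$ places ahead, until the index is at least $k$. The posting time does not increase at any step. So the delay $V$ of marker $0$ is at least $kK/n$. Therefore
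$$\Pr[V<kK/n]\le2\gamma+\eta+\frac{\gamma k}{n-1},$$
and
$$D\ge\frac Kn\sum_{1\le k\le n/\gamma}\Big(1-2\gamma-\eta-\frac{\gamma k}{n-1}\Big)_+.$$
Letting $\eta\to0$ and $n\to\infty$ gives $D\ge(1-2\gamma)^2K/(2\gamma)$. ∎

### A.5 Proof of Theorem 3 (Upper Bound)

We have $\epsilon/5\le\sigma\le\alpha\le1/4$. The value $f(x)$ depends only on $X\cap[x-2,x+w)$. For $x\in C_k$, this interval lies inside epoch $k$. Thus Algorithm 2 runs online.

**Lemma 8.** *On every input, the integral of $f$ over any interval of length one is at most $\sigma/5$. Consequently, each epoch has a digest with probability at most $(L+1)\sigma/5\le1/2$.*

*Proof.* We show that the integral is at most $\rho Q$. Since $f\le\rho$, we may assume $Q<1$, and then $w<1/2$. In this case $\psi=0$ on $[w-1,0)$. So $f(x)>0$ implies that $X$ has no point in $[x+w-1,x)$.

Consider an interval of length $1/2$. By the last observation, all of its points $x$ with $f(x)>0$ have the same latest batched arrival $t_0<x$. We set $t_0=-\infty$ if there is none. These points satisfy $x-1-t_0>-w$ and
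$$\Delta(x)\ge\tfrac\lambda2\min\{1,(x-1-t_0)_+\}.$$
The integral of $f/\rho$ over this interval is therefore at most
$$w+\frac2{\alpha\lambda}+\frac12e^{-\alpha\lambda/2}\le w+\frac3{\alpha\lambda}=\frac Q2.\qquad∎$$

**Lemma 9.** *Algorithm 2 is $(\epsilon,1)$-OSDP.*

*Proof.* The *record* of an epoch is either "no digest", or the digest's location together with all decisions to join it. Given the input, the records are independent, and they determine the output. It suffices to show that an elementary change at $t$ multiplies their law by at most $e^{2\alpha}=e^{\epsilon/2}$.

Only the epoch containing $t$ is affected. In all other epochs $f$ is unchanged, and in both inputs the comment declines every earlier digest and joins every later one.

Let $f'$ be the density after the change. Adding a point to $X$ lowers $\Delta$ by an amount in $[0,1]$. Hence
$$(1-\delta(t-x))f(x)\le f'(x)\le e^{2\alpha}(1-\delta(t-x))f(x).$$
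The upper bound, together with part 2 of Lemma 1, handles records with a digest.

By the lower bound and Lemma 8, the probability of no digest increases by at most
$$\int f(x)\,\delta(t-x)\,dx=\mathbb E_U\int_{t-wU}^{t-wU+1}f(x)\,dx\le\frac\sigma5.$$
That probability was at least $1/2$, so it grows by a factor of at most $1+2\sigma/5\le e^{2\alpha}$. ∎

**Rate of digests.** We have $1-\psi=(\delta-\sigma)_+/(1-\sigma)$. The graph of $\delta$ is a trapezoid of height $\min\{1,1/w\}$, read as $1$ when $w=0$. Its width at level $y$ is $1+w-2wy$. Therefore
$$\int(1-\psi)=\frac1{1-\sigma}\int_\sigma^{\min\{1,1/w\}}(1+w-2wy)\,dy=1-\sigma w=1-\theta.$$

Now let $X$ be Poisson and $x\in C_k$. The process $\exp(\lambda u/2-|X\cap[x-1-u,x-1)|)$ is a supermartingale in $u$, because $1/2+e^{-1}<1$. The maximal inequality gives $\Pr[\Delta>y]\le e^{-y}$. So $\mathbb E\Delta\le1$, and $\mathbb Ee^{-\alpha\Delta}\ge e^{-\alpha}$ by Jensen's inequality.

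The two random factors of $f(x)$ depend on disjoint intervals. By (1), the mean $r=\mathbb Ef(x)$, which does not depend on $x$, satisfies
$$e^{-\alpha}\rho\, e^{-\lambda(1-\theta)}\le r\le\rho\, e^{-\lambda(1-\theta)}.$$
Choose
$$\rho=\min\Big\{\frac\sigma{5Q},\ \frac{\gamma\, e^{\lambda(1-\theta)-\alpha}}w\Big\},$$
omitting the second entry when $w=0$.

**Order.** A comment at $t$ can be out of order only if there is a digest located in $(t-w,t]$. Adding $t$ to $X$ multiplies $f$ by at most $e^\alpha$. So the probability is at most $e^\alpha rw\le\gamma$, whether or not the comment is batched.

**Delay.** Each epoch after the comment's own has a digest with probability $rL$, independently of the others, and the comment joins any such digest. Its expected delay is thus at most
$$2L+\frac2r=O\Big(\frac1\epsilon\Big)\Big(1+Qe^{\lambda(1-\theta)}+\frac\theta\gamma\Big).$$
Let $\theta_0$ attain the minimum in $\Psi$, and take $\theta=\min\{1,2\theta_0\}$. If $\theta=1$, the middle term is at most $1$. Otherwise, the inequality $Q(1+\epsilon\lambda)\le25+10\theta\lambda$ gives
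$$Qe^{\lambda(1-\theta)}\le(25+20\theta_0\lambda)e^{-\theta_0\lambda}\,\frac{e^{\lambda(1-\theta_0)}}{1+\epsilon\lambda}\le25\,\frac{e^{\lambda(1-\theta_0)}}{1+\epsilon\lambda}.$$
The expected delay is therefore $O(\Psi/\epsilon)$.

**Validity.** On a finite input, $f=\rho e^{-\alpha\lambda/2}$ in all sufficiently late epochs, so every comment is posted. This settles the case $\gamma=0$.

For $\gamma>0$, choose the parameters above for the target $\gamma/2$. In each epoch, independently with probability $\gamma/2$, use $\theta=1$ and $\rho=\sigma/5$ instead. In these epochs $\psi\equiv1$, so $f$ is bounded away from zero on every input. The mechanism is therefore valid. Lemma 9 applies for each fixed choice of these epochs. A comment is out of order with probability at most $\gamma/2+\gamma/2$, and the delay bound changes by a constant factor. ∎

### A.6 Proof of Theorem 3 (Lower Bound)

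Suppose an OSDP mechanism $(D,\gamma)$-serves paper 1 on every $\lambda$-workload. Set $h=1-1/(3\lambda)\ge2/3$. We will repeatedly use $e^\epsilon-1\le2\epsilon$.

**The workload.** Fix a spacing $\ell>0$. Paper 1 receives:

- batched comments at the points of a Poisson process $X$ of rate $\lambda$;
- unbatched *decoys* at the points of an independent Poisson process of rate $\lambda$;
- markers at the times $2+j\ell$, for $j\ge0$.

The argument uses only a bounded range of times, and we take $T$ beyond that range. A batched comment at $t\le T$ has anchors $(t+h\mathbb Z)\cap[0,T]$. An unbatched comment at $u\le T$ has anchors $(u-1+h\mathbb Z)\cap[0,T]$. After time $T$, a batched comment has a single simultaneous partner on paper 2, and an unbatched comment has none.

The batched comments and decoys in $[0,T]$ are numbered together in a uniformly random order. These numbers determine their texts and reviewers. The text of a comment on paper 2 is determined by its reviewer and its time. Markers and comments after $T$ are named separately, in order of arrival.

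**Lemma 10.** $D\ge1/(6\epsilon)$.

*Proof.* Move the first marker through the times $2,2+h,2+2h,\dots$. By (3), for any two consecutive placements there is one batched placement that neighbors both. So each move changes the output law by at most $q=1-e^{-\epsilon}$ in total variation. After $j$ moves, the marker cannot be posted before $2+jh$. Its original delay is thus less than $jh$ with probability at most $jq$. Lemma 6 gives $D\ge h/(2(e^\epsilon-1))\ge1/(6\epsilon)$. ∎

**Lemma 11 (Boundaries are rare).** *Let $M,M'$ be consecutive markers, at times $a$ and $a'=a+\ell\le T-3$. Then*
$$\Pr[R(M)<R(M')]\le q(\ell):=5\gamma+12\Big(\epsilon\ell+\epsilon+\frac1\lambda\Big)e^{-\lambda+4\lambda\epsilon\ell}.$$

*Proof.* Let $G$ be the event that the markers are separated. The probability in question is at most $2\gamma+\Pr[G]$. Put $J=(a'-h,a)$, which is empty if $\ell\ge h$.

*Step 1: batched comments in $J$.* The interval $J+1$ lies after $a'$. For a comment $c$, let $H_c$ be the event that $c$ is posted strictly before $M'$ and that no decoy in $J+1$ other than $c$ is. On $G$, the event $H_c$ holds for every batched $c$ in $J$.

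A batched comment added at $t$ and a decoy added at $t+1$ have the same anchors and the same random numbering. By (3), the first input neighbors the second. Apply (2) to $X$, then privacy, then (2) to the decoys:
$$
\begin{aligned}
\Pr[G,\ X\cap J\ne\emptyset]&\le\lambda\int_J\Pr[H_c\text{, with batched $c$ added at }t]\,dt\\
&\le e^\epsilon\lambda\int_J\Pr[H_c\text{, with decoy $c$ added at }t+1]\,dt\\
&=e^\epsilon\,\mathbb E\sum_{\text{decoys $c$ in }J+1}\mathbf 1_{H_c}\ \le\ e^\epsilon\gamma.
\end{aligned}
$$
The last inequality holds because the events in the sum are disjoint, and each puts $M'$ out of order.

*Step 2: counting configurations.* Call a batched comment on paper 1 *inner* if it arrives in $I=[a-h,a'+h)$, and *outer* if it arrives in
$$O=[a-2h,a-h)\cup[a'+h,a'+2h).$$
Condition on everything in the input except the positions of these comments. In particular, we know their numbers, their anchors, and which of them are inner.

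The positions are now independent. An outer comment is uniform on its two anchors in $O$, one on each side. Inner comment $i$ is uniform on its $W_i\ge2$ anchors in $I$, which we index by $k_i\in\{1,\dots,W_i\}$. Almost surely, the first of these anchors is before $a$, the last is after $a'$, and $W_i=2$ exactly when the first lies in $J$.

Let $\mathcal N=\{i:W_i\ge3\}$, and let $S$ be the set of early comments in $\mathcal N$. By (4), the event $G\cap\{X\cap J=\emptyset\}$ implies all of the following:

- (a) Every inner comment with $W_i=2$ has $k_i=2$.
- (b) For $i\in S$ we have $k_i\le W_i-1$. For $i\in\mathcal N\setminus S$ we have $k_i\ge2$.
- (c) The early outer comments are exactly those on the left. Call this event $H$.

Fix the comments with $W_i=2$ as in (a). Write $\Pr_k$ for probability when the comments of $\mathcal N$ have indices $k$, with the outer positions still random. For $y\in\prod_{i\in\mathcal N}\{1,\dots,W_i-1\}$, write $\Pr'_y$ for probability when each $i\in\mathcal N$ is instead placed one time unit after its anchor $y_i$. By (3), the placements at anchors $y_i$ and $y_i+1$ both neighbor this placement.

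Fix $S_0\subseteq\mathcal N$. Map $k$ to $y$ by setting $y_i=k_i$ for $i\in S_0$, and $y_i=k_i-1$ otherwise. This is a bijection from the vectors $k$ satisfying (b) for $S_0$ onto the set of all vectors $y$. Applying privacy $|\mathcal N|$ times gives
$$\Pr\nolimits_k[S=S_0,\,H]\le e^{\epsilon|\mathcal N|}\Pr\nolimits'_y[S=S_0,\,H].$$
Sum over these $k$ and over $S_0$, and divide by the number $\prod_iW_i$ of inner configurations. The conditional probability of $G\cap\{X\cap J=\emptyset\}$ is then at most
$$\frac{e^{\epsilon|\mathcal N|}}{\prod_iW_i}\sum_y\Pr\nolimits'_y[H]\le\Big(\prod_{i\text{ inner}}z(W_i)\Big)\max_y\Pr\nolimits'_y[H],\tag{5}$$
where $z(2)=1/2$ and $z(W)=e^\epsilon(1-1/W)$ for $W\ge3$.

*Step 3: the outer comments.* Fix $y$, and let $n$ be the number of outer comments. Let $Z\in\{0,1\}^n$ indicate which of them are on the left, and let $\hat Z$ indicate which are early. Then $H=\{\hat Z=Z\}$.

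Moving an outer comment to its other side takes at most $\ell/h+4$ steps between adjacent anchors. By (3), each step changes the output law by at most $e^\epsilon-1$ in total variation. The total change is at most $\kappa=3\epsilon\ell+8\epsilon$. Since $Z$ is uniform, for each coordinate $i$,
$$\Pr\nolimits'_y[\hat Z\text{ differs from $Z$ exactly in coordinate }i]\ge\Pr\nolimits'_y[H]-\kappa.$$
These $n$ events and $H$ are disjoint. Hence
$$\Pr\nolimits'_y[H]\le\kappa+\frac1{n+1}.$$

*Step 4: averaging.* The count $n$ is Poisson with mean $2\lambda h$ and is independent of the inner comments. So $\mathbb E[1/(n+1)]\le1/(2\lambda h)\le1/\lambda$.

For $s\in[0,h)$, let $W(s)=|(s+h\mathbb Z)\cap I|$. Then $\int_0^h(W(s)-2)\,ds=\ell$. Also, every integer $W\ge2$ satisfies
$$W(z(W)-1)\le-1+2(e^\epsilon-1)(W-2).$$
By (1),
$$\mathbb E\prod_iz(W_i)=\exp\Big(\lambda\int_0^hW(s)\big(z(W(s))-1\big)\,ds\Big)\le e^{-\lambda h+4\lambda\epsilon\ell}.$$
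Since $\lambda h=\lambda-1/3$, the expectation of (5) is at most $e^{1/3}(\kappa+1/\lambda)e^{-\lambda+4\lambda\epsilon\ell}$. Adding $2\gamma$ and the bound from Step 1 proves the lemma. ∎

**Completing the proof.** If the first marker has delay less than $j\ell$, the posting time must increase across one of the first $j$ pairs of consecutive markers. Lemmas 6 and 11 therefore give $D\ge\ell(1-q(\ell))/(2q(\ell))$. Writing $d=\epsilon D$ and $v=\epsilon\ell$, this says
$$(2d+v)\,q(\ell)\ge v.\tag{6}$$
By Lemma 10, $d\ge1/6$.

If $400\gamma d\ge1$, then taking $\theta=1$ shows that $\Psi\le2+1/\gamma\le412d$.

Otherwise, set $\theta=400\gamma d<1$, and choose $\ell$ so that $v=\theta/4+1/\lambda$. Then
$$v\le\tfrac54\le8d,\qquad\frac{5\gamma}v\le\frac1{20d},\qquad\frac{\epsilon+1/\lambda}v\le1+\epsilon\lambda.$$
So (6) gives
$$\frac1{10d}\le\frac{q(\ell)}v\le\frac1{20d}+24e^4(1+\epsilon\lambda)\,e^{-\lambda(1-\theta)}.$$
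Hence $e^{\lambda(1-\theta)}/(1+\epsilon\lambda)\le480e^4d$, and $\Psi\le(6+480e^4+400)\,d$. In both cases, $D\ge c\Psi/\epsilon$ for an absolute constant $c>0$. ∎

### A.7 Proof of Corollary 4 (Threshold)

For part 1, put $B=e^\lambda/(1+\epsilon\lambda)\ge1$. Taking $\theta=0$ gives $\Psi\le2B$. If $\theta\le1/\lambda$, the middle term in $\Psi$ is at least $B/e$. If $\theta>1/\lambda$, the last term is at least $e^\lambda\ge B$.

For part 2, taking $\theta=1$ gives $\Psi\le3/\gamma$. Put $\theta_1=\eta/(2+2\eta)$. If $\theta\ge\theta_1$, the last term is at least $\theta_1/\gamma$. Otherwise, the middle term is at least
$$e^{\lambda/(1+\eta)}\,\frac{e^{\lambda\theta_1}}{1+\lambda}\ge\frac{\theta_1}\gamma.$$
Both parts now follow from Theorem 3. ∎
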